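# Multi-block CQ algorithms for split equality problems: finite length in finite dimensions and a counterexample in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study CQ-type algorithms for split equality problems with any number of blocks. The blocks may be updated alternately or in parallel, each with its own varying step size. We assume that the steps stay uniformly inside the usual descent range and that every block is updated at bounded intervals. For arbitrary closed convex sets in finite-dimensional spaces, we prove that the iterates converge to a solution, if one exists, along a path of finite length. The proof rests on a new length bound for polygonal paths in $\mathbb R^d$. This bound also removes the Kurdyka–Łojasiewicz assumption from the abstract convergence theorem for descent methods, for convex functions on $\mathbb R^d$ that attain their minimum. Finite dimension is essential: for every constant step in $(0,2)$, we construct a solvable three-block problem in $\ell_2$, with identity operators, whose alternating iterates are unbounded. A viscosity version is also unbounded for a suitable sequence $t_k\to0$ with $\sum t_k=\infty$.

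**Keywords:** Split equality problem, alternating CQ algorithm, block coordinate descent, finite length, viscosity approximation.

**2020 MSC:** 47J25, 47H09, 52A20, 65K05, 90C25.

## 1. Introduction

Let $H_0,H_1,H_2$ be real Hilbert spaces, and let $A:H_1\to H_0$ and $B:H_2\to H_0$ be bounded linear operators. Given self-mappings $U$ of $H_1$ and $T$ of $H_2$, the split equality fixed point problem is to

$$\text{find } x\in F(U),\ y\in F(T)\ \text{ such that }\ Ax=By. \tag{1.1}$$

When $U,T$ are metric projections and $B=I$, this is the split feasibility problem of Censor and Elfving [10], for which Byrne [9] introduced the CQ algorithm.

Moudafi [18], building on Attouch, Bolte, Redont and Soubeyran [1], studied the alternating method

$$\begin{cases}x^{k+1}=U(x^k-\gamma_kA^*(Ax^k-By^k)),\\ y^{k+1}=T(y^k+\gamma_kB^*(Ax^{k+1}-By^k)).\end{cases}$$

Moudafi and Al-Shemas [19] studied its simultaneous counterpart. Both methods converge weakly under suitable assumptions. In 2017, Wang and Fang [21] added viscosity terms to a simultaneous method and obtained strong convergence for finite families of demicontractive mappings satisfying a demiclosedness condition. Their two blocks may use different relaxation parameters, but must share one step size $\gamma_k$.

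Decomposition methods and games usually involve more than two participants. This leads to the problem

$$\text{find } x_i\in C_i\ \ (1\le i\le m)\ \text{ such that }\ A_1x_1+\dots+A_mx_m=0, \tag{1.2}$$

where $C_i\subset H_i$ are nonempty closed convex sets and $A_i:H_i\to H_0$ are nonzero bounded linear operators. The natural algorithm updates a set $I_k$ of blocks at time $k$:

$$x_i^{k+1}=\begin{cases}P_{C_i}\big(x_i^k-\gamma_{i,k}A_i^*\sum_{j}A_jx_j^k\big),& i\in I_k,\\ x_i^k,& i\notin I_k.\end{cases} \tag{1.3}$$

**Question.** Does (1.3) converge when three or more blocks alternate, or when the blocks vary their step sizes independently?

The usual proofs use a quadratic function of the error that decreases along the iterates. Independent step sizes keep changing this function, and a third alternating block introduces a skew-symmetric term that does not telescope.

The scheme (1.3) is a block coordinate descent method, for which the following results are known.

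- Function values converge at the rate $O(1/k)$ for cyclic updates and bounded level sets [4].
- The iterates converge under error bounds [16], or under boundedness and the Kurdyka–Łojasiewicz (KL) inequality [2, 8]. However, smooth convex functions on $\mathbb R^2$ can violate the KL inequality [6].
- Variable metric arguments give convergence when the changes of the metric satisfy a summability condition [12].
- The ordinary proximal gradient method with short steps has finite length in $\mathbb R^d$, because its iterates are self-contracted [5, 13]. This property includes Fejér monotonicity with respect to the limit.

On the negative side, exact alternating minimization can fail to converge for smooth convex functions [7], and three-block ADMM can diverge in finite dimensions [11].

In this paper we answer the question. In finite dimensions the answer is yes, with no regularity or boundedness assumption on the sets, under the step size and scheduling conditions of Theorem 3.5. We deduce this from Theorem 3.4, which states that on a convex function on $\mathbb R^d$ with a minimizer, sufficient decrease and a relative error bound alone force finite length. To our knowledge, convergence of the iterates in this generality was not known even for the cyclic block gradient method with constant steps. In infinite dimensions the answer is no for three alternating blocks, however small the constant step (Theorem 4.3).

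## 2. Preliminaries

All spaces are real Hilbert spaces. We write $P_C$ for the metric projection onto $C$, $\operatorname{conv}$ for the convex hull, and $\partial$ for the convex subdifferential. If $g$ is proper, lower semicontinuous and convex and $\gamma>0$, then $\operatorname{prox}_{\gamma g}$ is nonexpansive and

$$p=\operatorname{prox}_{\gamma g}(x)\iff (x-p)/\gamma\in\partial g(p); \tag{2.1}$$

see [3]. For the indicator function of $C$, this mapping is $P_C$.

**Definition 2.1.** Let $c\in(0,1]$ and $\eta\ge0$. Let $x_0,\dots,x_n$ be points with $\delta_k=\|x_{k+1}-x_k\|>0$ for $k<n$, and put $\ell(k,l)=\sum_{j=k}^{l-1}\delta_j$. The sequence is said to be

(i) a *$(c,\eta)$-chain*, if there are vectors $v_k$ with $\|v_k\|\le1$ such that
$$\langle v_k,x_l-x_k\rangle\ge c\delta_k-\eta\,\ell(k,l),\qquad 0\le k<l\le n;$$

(ii) a *tight $(c,\eta)$-chain*, if there are vectors $v_k$ with $\|v_k\|\le1$ such that
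$$\langle v_k,x_l-x_k\rangle\ge c\delta_k-\eta\|x_l-x_k\|,\qquad 0\le k<l\le n.$$

Both properties pass to runs of consecutive terms and are invariant under translations and dilations. A tight chain with $\eta\le1$ satisfies

$$\|x_l-x_k\|\ge c\delta_k/2>0,\qquad k<l. \tag{2.2}$$

**Lemma 2.2.** *Let $Z$ be a nonempty finite subset of $\mathbb R^d$ and $\varepsilon>0$. Either some unit vector $w$ satisfies $\langle w,z\rangle\ge\varepsilon$ for all $z\in Z$, or some convex combination of at most $d+1$ points of $Z$ has norm less than $\varepsilon$.*

*Proof.* Let $p=P_{\operatorname{conv}Z}(0)$. If $\|p\|\ge\varepsilon$, take $w=p/\|p\|$. Otherwise apply Carathéodory's theorem to $p$. □

**Lemma 2.3.** *Let $h$ be convex and differentiable on $H_1\times\dots\times H_m$, and let $\nabla_ih$ be $L_i$-Lipschitzian in the $i$-th variable, where $L_i>0$. If $e$ is supported on a set $I$ of blocks and the numbers $\theta_i>0$ $(i\in I)$ have sum $1$, then*

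$$h(x+e)\le h(x)+\langle\nabla h(x),e\rangle+\sum_{i\in I}\frac{L_i}{2\theta_i}\|e_i\|^2.$$

*Moreover, $\nabla h$ is Lipschitzian with constant $L=\sum_iL_i$.*

*Proof.* Regard $e_i$ as a vector of the product space and write $x+e=\sum_i\theta_i(x+e_i/\theta_i)$. Apply convexity and then the descent lemma in each block. The choice $\theta_i=L_i/L$ gives the remainder $L\|e\|^2/2$, and the last assertion follows from [3, Theorem 18.15]. □

## 3. Main results

We consider the following general form of (1.3).

**Algorithm 3.1.** Let $h$ be as in Lemma 2.3, let $g_i:H_i\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, and put $\Phi(x)=h(x)+\sum_ig_i(x_i)$. Choose $x^0\in\operatorname{dom}\Phi$. Given $x^k$, choose a nonempty set $I_k\subset\{1,\dots,m\}$ and steps $\gamma_{i,k}>0$, and compute

$$x_i^{k+1}=\begin{cases}\operatorname{prox}_{\gamma_{i,k}g_i}\big(x_i^k-\gamma_{i,k}\nabla_ih(x^k)\big),&i\in I_k,\\ x_i^k,&i\notin I_k.\end{cases}$$

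Our main tool is the next lemma. Only the case $\eta=0$ is used later, but the error term is what permits induction on the dimension. Step 2 of the proof is the mean width argument of Manselli and Pucci [17], also used in [13, 14]. In those papers the required cone property follows from metric conditions on the curve. Here we derive it from the lemma itself in one dimension less.

**Lemma 3.2.** *For every integer $d\ge0$ and every $c\in(0,1]$, there exist $\eta>0$ and $K\ge1$ such that every $(c,\eta)$-chain in $\mathbb R^d$ satisfies*
$$\ell(0,n)\le K\|x_n-x_0\|.$$

*Proof.* We use induction on $d$, for all $c$ simultaneously. For $d=0$, every chain has $n=0$. Let $d\ge1$ and assume the assertion in dimension $d-1$. We first treat tight chains.

**Step 1.** *There is $\varepsilon=\varepsilon(d,c)\in(0,1)$ with the following property. For every tight $(c,\varepsilon)$-chain in $\mathbb R^d$ and every $k<n$, some unit vector $w_k$ satisfies*

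$$\langle w_k,x_l-x_k\rangle\ge\varepsilon\|x_l-x_k\|\qquad(l>k). \tag{3.1}$$

It suffices to consider $k=0$ and $x_0=0$. Suppose that there are counterexamples for a sequence of values $\varepsilon\to0$. Apply Lemma 2.2 to the vectors $x_l/\|x_l\|$, $l\ge1$, of each counterexample. Pass to a subsequence along which the $d+1$ weights converge, replace the weights by their limits, and discard the zero limits.

We obtain fixed numbers $\mu_1,\dots,\mu_q>0$ with sum $1$, and indices $l_1,\dots,l_q\ge1$ in each counterexample, such that

$$\Big\|\sum_i\mu_iu_i\Big\|=o(1),\qquad u_i=\frac{x_{l_i}}{\|x_{l_i}\|}. \tag{3.2}$$

Rescale each chain so that $\min_i\|x_{l_i}\|=1$, and put $\mu=\min_i\mu_i$. Let $\eta',K'$ be the constants for $(d-1,c)$. Fix $\theta\in(0,1)$ so small that $\kappa=2\theta/\mu$ satisfies

$$\kappa\le c/2,\qquad 4K'\kappa/c\le\eta'. \tag{3.3}$$

Let $r$ be the first index with $\|x_r\|>\theta$. Then $1\le r\le\min_il_i$. For $j<r$, put $b_j=\langle v_j,x_j\rangle+c\delta_j$, so that $b_j\ge-\theta$. Since $\|x_{l_i}-x_j\|\le2\|x_{l_i}\|$, the chain inequality gives

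$$\langle v_j,u_i\rangle\ge\frac{b_j}{\|x_{l_i}\|}-2\varepsilon\ge-\theta-2\varepsilon. \tag{3.4}$$

Average the first inequality in (3.4) with the weights $\mu_i$. By (3.2) and $\sum_i\mu_i/\|x_{l_i}\|\ge\mu$, we get $b_j\le o(1)$. The lower bound in (3.4), together with (3.2), also gives $|\langle v_j,u_1\rangle|\le\theta/\mu+o(1)$. Both estimates are uniform in $j<r$. We may therefore fix a counterexample in which

$$b_j\le\kappa\theta,\qquad |\langle v_j,u_1\rangle|+\varepsilon\le\kappa\qquad(j<r). \tag{3.5}$$

Let a bar denote orthogonal projection onto $u_1^\perp$, and let $\bar\delta_j,\bar\ell$ denote the steps and lengths of the projected sequence. By (3.5),

$$\langle\bar v_j,\bar x_l-\bar x_j\rangle\ge c\delta_j-\kappa\|x_l-x_j\|\qquad(j<l\le r).$$

Taking $l=j+1$ shows that $\bar\delta_j\ge c\delta_j/2>0$. Hence the right-hand side is at least $c\bar\delta_j-(2\kappa/c)\bar\ell(j,l)$. Thus $\bar x_0,\dots,\bar x_r$ is a $(c,\eta')$-chain in dimension $d-1$, and the induction hypothesis yields

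$$K'\|\bar x_r\|\ge\bar\ell(0,r)\ge\frac c2\|x_r\|>\frac{c\theta}2. \tag{3.6}$$

Now append the point $0$ to $\bar x_0,\dots,\bar x_r$. For the new last step, the chain inequality holds with the vector $-\bar x_r/\|\bar x_r\|$. For $j<r$, (3.5), (3.6) and (3.3) give

$$\langle\bar v_j,0-\bar x_j\rangle\ge c\delta_j-b_j-\kappa\theta\ge c\bar\delta_j-2\kappa\theta\ge c\bar\delta_j-\eta'\|\bar x_r\|.$$

The length of the extended path from $\bar x_j$ to its end is at least $\|\bar x_r\|$. So $\bar x_0,\dots,\bar x_r,0$ is a $(c,\eta')$-chain of positive length whose endpoints coincide. This contradicts the induction hypothesis.

In Steps 2 and 3 we fix a tight $(c,\varepsilon)$-chain with $n\ge1$, translate it so that $x_n=0$, and put $\rho=\max_k\|x_k\|$.

**Step 2.** *We have $\ell(0,n)\le K_1\rho$, where $K_1$ depends only on $d$ and $c$.*

For a unit vector $\xi$, put $\psi_k(\xi)=\min_{l\ge k}\langle\xi,x_l\rangle$. Then
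$$-\rho\le\psi_0\le\psi_1\le\dots\le\psi_n=0.$$
If $\|\xi-w_k\|\le\varepsilon/2$, then (3.1) and (2.2) give $\langle\xi,x_l-x_k\rangle\ge\varepsilon c\delta_k/4$ for all $l>k$. For these $\xi$ we thus have $\psi_{k+1}(\xi)-\psi_k(\xi)\ge\varepsilon c\delta_k/4$. They form a spherical cap whose normalized measure $\vartheta>0$ depends only on $d$ and $\varepsilon$. Integrating over the sphere and summing over $k$, we obtain $\vartheta\varepsilon c\,\ell(0,n)/4\le\rho$.

**Step 3.** *We have $\rho\le K_2\|x_0\|$, where $K_2$ depends only on $d$ and $c$.*

By (2.2) with $l=n$, we have $\|x_{k+1}\|\le(3/c)\|x_k\|$. Put $k_0=0$, and let $k_{i+1}$ be the first later index at which the norm is at least $2\|x_{k_i}\|$. If this process ends at $k_s$, then $\rho\le2(6/c)^s\|x_0\|$.

Let $k<l$ be two of the selected indices, and put $\alpha=-\langle w_k,x_k\rangle/\|x_k\|$. Applying (3.1) to $x_n$ gives $\alpha\ge\varepsilon$. Applying it to $x_l$ gives $\langle w_k,x_l\rangle\ge-\alpha\|x_k\|\ge-\alpha\|x_l\|/2$. Therefore

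$$\Big\langle w_k,\frac{x_l}{\|x_l\|}-\frac{x_k}{\|x_k\|}\Big\rangle\ge\frac\varepsilon2.$$

The selected directions are $\varepsilon/2$-separated, so $s+1\le(1+4/\varepsilon)^d$ by comparison of volumes.

**Step 4.** *Passage from tight chains to chains.*

Steps 1–3, applied with $c/2$, give $\varepsilon>0$ and $K\ge1$ such that every tight $(c/2,\varepsilon)$-chain satisfies $\ell(0,n)\le K\|x_n-x_0\|$. Put
$$\eta=\min\Big\{\frac\varepsilon K,\ \frac{c}{2(K+1)}\Big\}.$$
We prove the same bound for $(c,\eta)$-chains by induction on $n$, the case $n=0$ being trivial. For $k<l$, the chain $x_{k+1},\dots,x_l$ has fewer than $n$ steps. Hence

$$\ell(k,l)\le\delta_k+K\|x_l-x_{k+1}\|\le(K+1)\delta_k+K\|x_l-x_k\|.$$

Substituting this in Definition 2.1(i) shows that the whole sequence is a tight $(c/2,\varepsilon)$-chain. The bound follows. □

**Theorem 3.3.** *For $d\ge1$ and $c\in(0,1]$ there is $K(d,c)$ with the following property. If $x_0,\dots,x_n\in\mathbb R^d$ satisfy*

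$$\operatorname{dist}\big(x_k,\operatorname{conv}\{x_{k+1},\dots,x_n\}\big)\ge c\|x_{k+1}-x_k\|\qquad(0\le k<n),$$

*then $\sum_{k<n}\|x_{k+1}-x_k\|\le K(d,c)\|x_n-x_0\|$.*

*Proof.* Delete consecutive repetitions. Let $v_k$ be the unit vector pointing from $x_k$ to its projection onto the convex hull of the later points. Then the sequence is a $(c,0)$-chain, and Lemma 3.2 applies. □

We turn to descent methods. Conditions (i) and (ii) below include the sufficient decrease and relative error conditions of Attouch, Bolte and Svaiter [2].

**Theorem 3.4.** *Let $\Phi:\mathbb R^d\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, with $\Gamma=\operatorname{argmin}\Phi\ne\emptyset$. Let $a,b>0$, $\{x^k\}\subset\operatorname{dom}\Phi$ and $\delta_k\ge\|x^{k+1}-x^k\|$. Assume that*

(i) $\Phi(x^{k+1})+a\delta_k^2\le\Phi(x^k)$ *for $k\ge0$;*

(ii) $\operatorname{dist}(0,\partial\Phi(x^k))\le b(\delta_{k-1}+\delta_k)$ *for $k\ge1$.*

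*Then*
$$\sum_{k=0}^\infty\delta_k\le K\big(\delta_0+\operatorname{dist}(x^0,\Gamma)\big),$$
*where $K$ depends only on $d$ and $a/b$. Moreover, $\{x^k\}$ converges to a point of $\Gamma$, and $\Phi(x^k)-\min\Phi=o(1/k)$.*

*Proof.* Put $z=P_\Gamma x^0$ and $\alpha=\min\{1,a/(3b)\}$. Let $k_1<k_2<\cdots$ be the indices $k\ge1$, if any, with $\delta_k>\delta_{k-1}/2$, and put $k_0=0$. Between these indices the numbers $\delta_k$ decrease geometrically, so

$$\sum_{k_i\le k<k_{i+1}}\delta_k\le2\delta_{k_i}, \tag{3.7}$$

where $k_{i+1}=\infty$ if $k_i$ is the last index.

Let $k=k_i$ with $i\ge1$. By (ii), there is $\xi\in\partial\Phi(x^k)$ with $\|\xi\|\le3b\delta_k$. Every $y$ with $\Phi(y)\le\Phi(x^{k+1})$ satisfies

$$a\delta_k^2\le\Phi(x^k)-\Phi(y)\le\langle\xi,x^k-y\rangle\le3b\delta_k\|x^k-y\|.$$

Thus $x^k$ has distance at least $\alpha\delta_k$ from a convex set that contains $z$ and all later iterates. By (3.7), each finite sequence $x^{k_1},\dots,x^{k_s},z$ satisfies the hypothesis of Theorem 3.3 with $c=\alpha/2$; for its last step this is automatic. Its $i$-th step has length at least $\alpha\delta_{k_i}$. Consequently,

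$$\alpha\sum_{i=1}^s\delta_{k_i}\le K(d,\alpha/2)\|x^{k_1}-z\|\le K(d,\alpha/2)\big(2\delta_0+\|x^0-z\|\big).$$

Together with (3.7), this proves the length bound, and so $\{x^k\}$ converges. By (ii),
$$0\le\Phi(x^k)-\min\Phi\le b(\delta_{k-1}+\delta_k)\|x^k-z\|.$$
These gaps are summable and nonincreasing, hence $o(1/k)$. By lower semicontinuity, the limit belongs to $\Gamma$. □

**Theorem 3.5.** *Let $H_1,\dots,H_m$ have finite total dimension $d$, and suppose that the function $\Phi$ of Algorithm 3.1 has a nonempty set $\Gamma$ of minimizers. Assume that for some $\sigma>0$ and $M\in\mathbb N$,*

(i) $\gamma_{i,k}\ge\sigma$ *for all $k$ and all $i\in I_k$;*

(ii) $\sum_{i\in I_k}\gamma_{i,k}L_i\le2-\sigma$ *for all $k$;*

(iii) $I_k\cup\dots\cup I_{k+M-1}=\{1,\dots,m\}$ *for all $k$.*

*Then the sequence generated by Algorithm 3.1 converges to a point of $\Gamma$, $\Phi(x^k)-\min\Phi=o(1/k)$, and*

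$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le K\operatorname{dist}(x^0,\Gamma), \tag{3.8}$$

*where $K$ depends only on $d,M,\sigma,L_1,\dots,L_m$.*

*Proof.* Put $e^k=x^{k+1}-x^k$, $L=\sum_iL_i$ and $L_*=\min_iL_i$. We apply Theorem 3.4 to the points $x^{jM}$ and the numbers $\delta_j=\sum_{k=jM}^{(j+1)M-1}\|e^k\|$.

**Step 1.** *Sufficient decrease.* By (2.1), for $i\in I_k$,

$$\xi_i^k:=-e_i^k/\gamma_{i,k}-\nabla_ih(x^k)\in\partial g_i(x_i^{k+1}).$$

Hence $g_i(x_i^{k+1})-g_i(x_i^k)\le\langle\xi_i^k,e_i^k\rangle$. Add these inequalities to Lemma 2.3, with $\theta_i$ proportional to $\gamma_{i,k}L_i$. By (ii),

$$\Phi(x^k)-\Phi(x^{k+1})\ge\frac\sigma2\sum_{i\in I_k}\frac{\|e_i^k\|^2}{\gamma_{i,k}}\ge\frac{\sigma L_*}4\|e^k\|^2. \tag{3.9}$$

By the Cauchy–Schwarz inequality, condition (i) of Theorem 3.4 holds with $a=\sigma L_*/(4M)$.

**Step 2.** *Relative error.* For each $i$, let $k(i)$ be the last time in $[jM,(j+1)M)$ at which block $i$ is updated. The vectors $\xi_i^{k(i)}+\nabla_ih(x^{(j+1)M})$ are the components of a subgradient of $\Phi$ at $x^{(j+1)M}$. Each has norm at most $(\sigma^{-1}+L)\delta_j$. So condition (ii) of Theorem 3.4 holds with $b=\sqrt m(\sigma^{-1}+L)$.

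**Step 3.** *Conclusion.* Each update fixes every point of $\Gamma$ and is Lipschitzian with constant $1+2L/L_*$. Hence $\delta_0$ is at most a constant times $\operatorname{dist}(x^0,\Gamma)$. Theorem 3.4 now gives (3.8) and convergence to a point of $\Gamma$. The rate extends from the indices $jM$ to all indices by (3.9). □

Taking $h(x)=\frac12\|\sum_iA_ix_i\|^2$ and letting $g_i$ be the indicator function of $C_i$, we answer the question in finite dimensions.

**Corollary 3.6.** *Let $H_1,\dots,H_m$ be finite-dimensional, let (1.2) have a solution, and let conditions (i)–(iii) of Theorem 3.5 hold with $L_i=\|A_i\|^2$. Then, from any $x^0\in C_1\times\dots\times C_m$, the iteration (1.3) has finite length and converges to a solution of (1.2). If (1.2) is inconsistent but $\|\sum_iA_ix_i\|$ attains its minimum on $C_1\times\dots\times C_m$, then the iteration has finite length and converges to a minimizer.*

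Adding the terms $\frac12\alpha_{ij}\operatorname{dist}(x_i,C_{ij})^2$ to $h$ gives a multiple-set version.

**Corollary 3.7.** *Let $H_1,\dots,H_m$ be finite-dimensional, let $C_{ij}\subset H_i$ $(1\le j\le p_i)$ be closed and convex, and let $\alpha_{ij}>0$. Suppose that (1.2) has a solution with $x_i\in\bigcap_jC_{ij}$ for every $i$. Start in $C_1\times\dots\times C_m$ and update the blocks $i\in I_k$ by*

$$x_i^{k+1}=P_{C_i}\Big(x_i^k-\gamma_{i,k}\Big[A_i^*\sum_lA_lx_l^k+\sum_j\alpha_{ij}(x_i^k-P_{C_{ij}}x_i^k)\Big]\Big).$$

*If conditions (i)–(iii) of Theorem 3.5 hold with $L_i=\|A_i\|^2+\sum_j\alpha_{ij}$, then the iterates have finite length and converge to such a solution.*

**Remark 3.8.** In finite dimensions, these results go beyond earlier ones in the following respects.

(a) For metric projections, the methods of [18, 19] extend to any number of blocks with independent step sizes. Condition (ii) is the uniform version of $\gamma_{i,k}<2/\|A_i\|^2$ for alternating updates. For two simultaneous blocks with a common step, it gives the range used in [19, 21].

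(b) For convex problems with a solution, neither the KL inequality nor the boundedness assumption of [2, 8] is needed.

(c) Theorem 3.3 permits any $c>0$. It does not require distances to later points to decrease in some norm, as self-contractedness does [13, 20].

(d) Theorem 3.4 also covers the variable metric method
$$x^{k+1}=\operatorname{argmin}_y\{g(y)+\langle\nabla h(x^k),y\rangle+\tfrac12\langle B_k(y-x^k),y-x^k\rangle\}.$$
Here $h$ is convex with $L$-Lipschitzian gradient, $g$ is proper, lower semicontinuous and convex, $h+g$ has a minimizer, and the $B_k$ are symmetric with $(L/2+\sigma)I\preceq B_k\preceq\sigma^{-1}I$. The optimality condition gives $a=\sigma$ and $b=L+\sigma^{-1}$. No relation between $B_k$ and $B_{k+1}$, such as that in [12], is required.

## 4. Counterexamples

In this section we fix $\gamma\in(0,2)$ and consider three blocks in a common space, with $A_1=A_2=A_3=I$. One cyclic sweep of (1.3) is the mapping $S:w\mapsto w^+$ given by

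$$\begin{cases}w_1^+=P_{C_1}(w_1-\gamma(w_1+w_2+w_3)),\\ w_2^+=P_{C_2}(w_2-\gamma(w_1^++w_2+w_3)),\\ w_3^+=P_{C_3}(w_3-\gamma(w_1^++w_2^++w_3)).\end{cases} \tag{4.1}$$

It is Lipschitzian, with a constant independent of the sets.

Let $P$ and $Q$ be the orthogonal projections of $\mathbb R^2$ onto the lines spanned by $(1,0)$ and $(1,1)$. Put

$$R=(I-\gamma Q)(I-\gamma P),\qquad N=I+\gamma(I-R)^{-1}R=(1-\gamma)I+\gamma(I-R)^{-1}.$$

Here $\|R\|<1$, since $|1-\gamma|<1$ and $\ker P\cap\ker Q=\{0\}$. For $x=(I-R)y$ we have
$$2\langle y,x\rangle=\|x\|^2+\|y\|^2-\|Ry\|^2\ge\|x\|^2,$$
so $\langle Nx,x\rangle\ge(1-\gamma/2)\|x\|^2$. Since $PQ\ne QP$, the matrix $N$ is not symmetric. Hence

$$N=D(I+\eta J)D,$$

where $D$ is symmetric and positive definite, $\eta>0$, and $J$ is a rotation through $\pm\pi/2$. These matrices act pointwise on $X=L^2((0,\infty);\mathbb R^2)$.

**Lemma 4.1.** *There are $\lambda>1$ and points $p_0,p_1,\ldots\in X$ such that $\langle Np_j,p_j\rangle=\lambda^{2j}$ and*

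$$\langle N(p_j-p_{j+1}),p_l\rangle<0<\langle N(p_j-p_{j+1}),p_{j+1}\rangle\qquad(l\ge j+2).$$

*Proof.* Define $u(t)\in X$ by $u(t)(\omega)=e^{-\omega/2}D^{-1}\exp(\omega tJ)(1,0)^{\mathsf T}$. Then

$$\langle Nu(s),u(s+t)\rangle=\int_0^\infty e^{-\omega}(\cos\omega t+\eta\sin\omega t)\,d\omega=\frac{1+\eta t}{1+t^2}=:\kappa(t).$$

On $[0,\infty)$ the function $\kappa$ is positive. It increases from $1$ to a maximum at some $t_*>0$ and then strictly decreases. Choose $1<\lambda<\kappa(t_*)$ and put $p_j=\lambda^ju(jt_*)$. For $q\ge1$,

$$\langle N(p_j-p_{j+1}),p_{j+q}\rangle=\lambda^{2j+q}\big[\kappa(qt_*)-\lambda\kappa((q-1)t_*)\big].$$

This is positive for $q=1$ and negative for $q\ge2$. □

Put $H=X\times\mathbb R$, $C_2=PX\times\{0\}$ and $C_3=QX\times\{0\}$. Since $PX+QX=X$, we can fix $a=(a_1,a_2,a_3)\in H^3$ with
$$a_1=(p_0,0),\qquad a_2\in C_2,\qquad a_3\in C_3,\qquad a_1+a_2+a_3=0.$$
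We now choose $C_1$ so that the iterates follow the polygon of Lemma 4.1. Building a convex function around a prescribed path, with rapidly decreasing values, is in the spirit of [6, 7].

**Lemma 4.2.** *For every $\rho>0$ there are closed convex sets $C_1^\varepsilon\subset H$ $(\varepsilon>0)$, each containing $0$, whose sweeps $S_\varepsilon$ have the following properties.*

(i) $\|S_\varepsilon a-a\|=O(\varepsilon)$.

(ii) *For every $\Lambda>0$ and all sufficiently small $\varepsilon$, each $w$ with $\|w-a\|\le\Lambda\varepsilon$ satisfies $\sup_k\|S_\varepsilon^kw\|>\rho$.*

*Proof.* Choose $n\ge1$ with $\|p_n\|>\rho$.

**Step 1.** *Construction of the sets.* For $0\le j<n$ and $\beta\in(0,1)$, define affine functions on $X$ by

$$\varphi_j(x)=\beta^{j+1}+(\beta^j-\beta^{j+1})\frac{\langle N(p_j-p_{j+1}),x-p_{j+1}\rangle}{\langle N(p_j-p_{j+1}),p_j-p_{j+1}\rangle}.$$

Then $\varphi_j(p_j)=\beta^j$ and $\varphi_j(p_{j+1})=\beta^{j+1}$. By Lemma 4.1, we can fix $\beta$ so small that

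$$\varphi_j(0)<0,\qquad\varphi_j(p_l)<0\quad(j+2\le l\le n),\qquad\varphi_j(p_l)<\beta^l\quad(l<j).$$

Put
$$\varphi=\max\{0,\varphi_0,\dots,\varphi_{n-1}\},\qquad C_1^\varepsilon=\{(x,s):s\ge\varepsilon\varphi(x)\}.$$
Then $0\in C_1^\varepsilon$. Property (i) holds because $a_1+a_2+a_3=0$ and $\operatorname{dist}(a_1,C_1^\varepsilon)\le\varepsilon$.

**Step 2.** *The limiting motion.* At $p_l$, the maximum defining $\varphi$ is attained only by $\varphi_{l-1}$ and $\varphi_l$, as far as these are defined. On the open segment $(p_l,p_{l+1})$ it is attained only by $\varphi_l$. In particular, $\varphi\ge\beta^n$ on the polygon $p_0\dots p_n$. Consider

$$\dot y\in-N^{-1}\partial\varphi(y),\qquad y(0)=p_0. \tag{4.2}$$

The vector $-N^{-1}\nabla\varphi_l$ is a positive multiple of $p_{l+1}-p_l$, so a solution moves along each side at a prescribed positive speed.

Near a vertex $p_l$ with $0<l<n$, the velocity is a convex combination of the velocities of the two adjacent sides. The function $\varphi_{l-1}-\varphi_l$ is positive at $p_{l-1}$, zero at $p_l$ and negative at $p_{l+1}$, so it strictly decreases in both of these directions. Hence only $\varphi_l$ is active just after the vertex is reached. Every solution of (4.2) therefore follows the polygon with the same parametrization, which reaches $p_n$ at a finite time $T$.

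**Step 3.** *The iterates follow this motion.* Take any sequence $\varepsilon\to0$ and any starting points $w=a+O(\varepsilon)$. Replacing $w$ by $S_\varepsilon w$, we may assume that $w\in C_1^\varepsilon\times C_2\times C_3$. Write
$$w^k=S_\varepsilon^kw,\qquad w_1^k=(x^k,s^k),\qquad w_1^k+w_2^k+w_3^k=(r^k,s^k).$$
By the form of the normal cone to an epigraph, there are $\mu_k\ge0$ and $g^k\in\partial\varphi(x^{k+1})$ such that

$$x^{k+1}=x^k-\gamma r^k-\varepsilon\mu_kg^k,\qquad s^{k+1}=(1-\gamma)s^k+\mu_k.$$

The updates of the other two blocks give $r^{k+1}=R(r^k+x^{k+1}-x^k)$. Put $y^k=x^k-\gamma N^{-1}(I-R)^{-1}r^k$. The definition of $N$ yields

$$N(y^{k+1}-y^k)=x^{k+1}-x^k+\gamma r^k=-\varepsilon\mu_kg^k. \tag{4.3}$$

Inequality (3.9) holds in any dimension and shows that $\|(r^k,s^k)\|$ is nonincreasing. Thus $r^k$, $s^k$ and $\mu_k$ are $O(\varepsilon)$, uniformly in $k$. The vectors $g^k$ are uniformly bounded, so $x^k-y^k$ and $x^{k+1}-y^k$ are also $O(\varepsilon)$.

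Interpolate the points $y^k$ linearly at the times $\varepsilon\sum_{j<k}\mu_j$. By (4.3), the resulting paths are uniformly Lipschitzian, start at $p_0+O(\varepsilon)$, and have increments in a fixed finite-dimensional space. The Arzelà–Ascoli theorem applies to them.

Let $y$ be a limit path. Near any time $t$, and for small $\varepsilon$, only affine pieces that are active at $y(t)$ contribute to $g^k$. So the nearby difference quotients of $y$ lie in the closed convex set $-N^{-1}\partial\varphi(y(t))$, and $y$ solves (4.2). By Step 2, the interpolated paths converge uniformly to the polygonal motion, on the part of $[0,T]$ where they are defined.

Suppose that $\varepsilon\sum_k\mu_k\le T$ for arbitrarily small $\varepsilon$. Then all $x^k$ lie near the polygon, so $s^k\ge\varepsilon\beta^n/2$ for all $k$. Since $\mu_k=s^{k+1}-s^k+\gamma s^k$, this forces $\sum_k\mu_k=\infty$, a contradiction. The paths are therefore defined on all of $[0,T]$, and some $x^k$ equals $p_n+o(1)$. This proves (ii). □

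**Theorem 4.3.** *For every $\gamma\in(0,2)$ there exist a closed convex set $C_1\subset\ell_2$ containing $0$, closed subspaces $C_2,C_3\subset\ell_2$, and a point $\mathbf a\in\ell_2^3$, such that the sweep (4.1) has the following properties.*

(i) *The sequence $\{S^k\mathbf a\}$ is unbounded, although $0$ solves (1.2).*

(ii) *There is a sequence $\{t_k\}\subset[0,1]$ with $t_k\to0$ and $\sum_kt_k=\infty$ for which the viscosity iteration*
$$w^0=\mathbf a,\qquad w^{k+1}=t_k\mathbf a+(1-t_k)Sw^k$$
*is unbounded.*

*Proof.* For $\nu\ge1$, take the instance of Lemma 4.2 with $\rho=\nu2^\nu$ and a parameter $\varepsilon_\nu$ to be chosen, and dilate it by $2^{-\nu}$. Form the Hilbert direct sum of these instances, and put $\mathbf a=(2^{-\nu}a)_{\nu\ge1}$. The sum of the spaces is isometric to $\ell_2$, and both iterations act separately on each component.

We choose $\varepsilon_\nu$ and $t_k$ recursively, starting with $k_1=0$. Suppose that $t_k$ is defined for $k<k_\nu$. By Lemma 4.2(i) and the uniform Lipschitz bound for sweeps, the $\nu$-th component of $w^{k_\nu}$ is within $O(\varepsilon_\nu)$ of $2^{-\nu}a$. By Lemma 4.2(ii), we can fix $\varepsilon_\nu$ so small that repeated sweeps carry both this component and $2^{-\nu}a$ to norm greater than $\nu$.

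Put $t_k=0$ from $k=k_\nu$ until the $\nu$-th component of $w^k$ has norm greater than $\nu$. Then put $t_k=1/\nu$ for $\nu$ steps, and let $k_{\nu+1}$ be the next index. Both assertions follow. □

**Remark 4.4.** In Lemma 4.2, the space $X$ can be replaced by $V\times V$, where $V$ is spanned by the coordinate functions of $p_0,\dots,p_n$. This space has dimension $O(n)$, while $\|p_n\|$ has order $\lambda^n$. Hence the best constant in (3.8) grows at least exponentially with $d$, even for three cyclic blocks with a fixed constant step.

The last example shows that the projections in Corollary 3.6 cannot be replaced by firmly nonexpansive mappings, and hence not by general demicontractive ones.

**Example 4.5.** In $\mathbb R^2$, let $C_2$ and $C_3$ be the ranges of $P$ and $Q$. Since $N^{-1}$ is not symmetric, we can choose $G=\pm J$ with $\operatorname{tr}(N^{-1}G)<0$. In (4.1), replace $P_{C_1}$ by $U=(I+\varepsilon G)^{-1}$. This mapping is firmly nonexpansive, and $F(U)=\{0\}$.

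Put $x=w_1$, $r=w_1+w_2+w_3$ and $y=x-\gamma N^{-1}(I-R)^{-1}r$. Then $(y,r)$ are linear coordinates on $\mathbb R^2\times C_2\times C_3$. As in (4.3), we have $y^+=y-\varepsilon N^{-1}Gx^+$.

At $\varepsilon=0$, the sweep is $\operatorname{diag}(I,(1-\gamma)R)$, and the derivative of its upper left block with respect to $\varepsilon$ is $-N^{-1}G$. By first-order perturbation of a semisimple eigenvalue [15, Chapter II], the sweep has eigenvalues $1-\varepsilon\zeta+o(\varepsilon)$, where $\zeta$ runs over the eigenvalues of $N^{-1}G$. One of these $\zeta$ has negative real part. For small $\varepsilon>0$ the spectral radius therefore exceeds $1$, and some orbits grow exponentially.

## 5. Conclusion

For closed convex sets in finite dimensions, CQ-type algorithms for solvable split equality problems converge with any number of blocks and with independently varying steps, under conditions (i)–(iii) of Theorem 3.5. The reason is the geometric bound of Theorem 3.3, which replaces both Fejér monotonicity and the KL inequality for convex descent methods. The conclusion fails for three alternating blocks in $\ell_2$, and for firmly nonexpansive mappings in the plane.

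Two limitations remain. Our compactness argument gives no explicit value for $K(d,c)$. Also, Theorem 4.3(ii) shows only that the conditions $t_k\to0$ and $\sum t_k=\infty$ are insufficient for three alternating blocks; it does not exclude convergence for particular viscosity sequences.
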